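\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\titleformat{\section}{\centering\scshape}{\thesection.}{.5em}{}
\titleformat{\subsection}{\itshape}{\thesubsection}{.5em}{}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Corollary}[Definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\osc}{osc}

\title{\bf Faithfulness of Bethe-Kikuchi Diffusions,\\ Petrie Walks and Spurious Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary states of a belief diffusion solve the Bethe-Kikuchi variational principles when its flux is faithful. Peltre conjectured that the M\"obius-inverted, or Bethe-Kikuchi, flux is faithful on every hypergraph. This conjecture is disproved: five binary variables suffice to produce an attracting equilibrium with inconsistent beliefs, and five is optimal. The correspondence with variational principles is then established for this flux under sharp conditions. In rank two it holds when a digraph of Petrie walks has spectral radius at most one, hence on all surfaces, and the converse is true under a parity assumption. For rectangular windows on large lattice boxes, it holds exactly for the shapes $w\times 1$ and $w\times 2$. Finally, a projection onto interaction subspaces makes the flux faithful on every hypergraph, while preserving belief propagation on graphs and the linearized dynamic at independent beliefs.
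\end{abstract}

\section{Introduction}

The cluster variation method \cite{Bethe,Kikuchi} estimates the marginals of a Gibbs state by critical points of a local free energy. This functional is defined on consistent beliefs $(p_a)_{a\in K}$, indexed by a hypergraph $K$ of small regions. The correspondence theorems of Peltre \cite{P23} identify these critical points, and those of two related principles, with stationary states of diffusion equations on local hamiltonians. They carry one hypothesis on the diffusion: its flux must be \emph{faithful}, meaning that the dynamic only stops on consistent beliefs.

Two fluxes are studied in \cite{P23}. The first one generates generalized belief propagation (GBP). It is faithful, but it counts messages redundantly and needs small time steps even on three triangles. The second one, the \emph{Bethe-Kikuchi flux}, removes the redundancies by a M\"obius inversion and behaves much better in experiments. Its faithfulness was left as a conjecture in \cite[section 4]{P21} and \cite[appendix C]{P23}. The correspondence theorems were therefore only conditional for the better of the two algorithms.

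We show that the conjecture is false, and that the obstruction is combinatorial. On a two-dimensional complex, the inconsistency of a stationary belief travels along zigzags, or \emph{Petrie walks}, and is strictly damped at each step. It cannot sustain itself unless these walks branch. This gives unconditional correspondence theorems on surfaces. When every edge lies in three faces or more, the diffusion may instead converge to beliefs that contradict each other almost surely. We also give a modified flux for which the correspondence holds on all hypergraphs.

\subsection{Related work}

Fixed points of GBP were related to the cluster variation method by Yedidia, Freeman and Weiss \cite{YFW}. Their dynamic acts on messages, whose stationarity is consistency by definition. Faithfulness becomes an issue for the dynamic on beliefs, and Peltre proved it for the GBP flux in \cite{P19,P20}. The Bethe-Kikuchi flux comes from his thesis \cite{P20}, which shows that it agrees with belief propagation on graphs and converges in finite time on retractable hypergraphs. We know of no other class on which its faithfulness was proved. A local version, valid near all consistent beliefs, is asserted in \cite[appendix C]{P23}. Theorem \ref{thm:bif} contradicts this assertion, and corollary \ref{cor:generic} corrects it. Recent work on the number of fixed points of belief propagation \cite{W26} concerns graphs, where the question does not arise.

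Several of our tools are borrowed. Petrie polygons are classical \cite{Coxeter}, and their description as orbits of flags may be found in \cite{DD}. On triangle complexes with branching, our walks are closely related to the geodesic galleries of Kang and Li \cite{KL}. The proof of theorem \ref{thm:spectral} combines Birkhoff's contraction \cite{Birkhoff} with a spectral radius, in the manner of Mooij and Kappen \cite{MK}. There and in \cite{WF}, non-backtracking walks control the uniqueness and stability of \emph{consistent} equilibria on graphs, whereas Petrie walks will control the existence of \emph{inconsistent} ones. The bifurcation argument is Krasnosel'skii's \cite{Kras}. The modified flux rests on the fact that marginal log-linear parameters determine a distribution, which is due to Glonek and McCullagh \cite{GM} and Bergsma and Rudas \cite{BR}.

\subsection{Methods and Results}

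We work throughout with the stationarity equation on beliefs. The longer proofs are gathered in the appendices.
\begin{itemize}
\item[$-$] \ref{sec:diff}. {\sc Bethe-Kikuchi Diffusions} recalls the dynamic and shows that faithfulness is equivalent to the correspondence with critical points.
\item[$-$] \ref{sec:two}. {\sc Hypergraphs of Rank Two} introduces the Petrie radius $\varrho(K)$. The flux is faithful when $\varrho(K)\le1$ (theorem \ref{thm:spectral}), and only then for even hypergraphs (theorem \ref{thm:bif}). Theorem \ref{thm:attr} exhibits attracting inconsistent equilibria for an open set of hamiltonians.
\item[$-$] \ref{sec:lattice}. {\sc Lattice Approximations} proves faithfulness for a class of products of arbitrary rank (theorem \ref{thm:prod}), and classifies the faithful rectangular windows in every dimension (theorem \ref{thm:windows}).
\item[$-$] \ref{sec:proj}. {\sc Projected Diffusions} gives the modified flux and its correspondence theorem (theorem \ref{thm:proj}).
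\end{itemize}

\subsection{Notations}

We mostly follow \cite{P23}. Each site $k$ of a finite set $\Omega$ carries a finite alphabet $E_k$ with at least two letters, and $E_a=\prod_{k\in a}E_k$. A \emph{hypergraph} $K$ is a family of subsets of $\Omega$, called regions, which covers $\Omega$, contains $\varnothing$ and is closed under intersection. The symbol $\subset$ denotes strict inclusion. Functions on $E_b$ are viewed as functions on $E_a$ when $b\subseteq a$.

Potentials $h$ and local hamiltonians $V=\zeta h$ belong to $C_0=\prod_{a\in K}\R^{E_a}$. They are related by $V_a=\sum_{b\subseteq a}h_b$ and by the M\"obius inversion $h_a=\sum_{b\subseteq a}\mu_{a\to b}V_b$, with sums running over $K$. We write $f\equiv g$ when $f-g$ is constant. In $C_0$ the constant may depend on the region, and $R_0$ denotes the subspace of such constants.

A \emph{belief} $q\in\Delta_0$ is a family of positive probabilities $q_a$ on $E_a$. The belief of $V\in C_0$ is given by $q_a\propto\e^{-V_a}$. We denote by $q_a|_b$ the marginal of $q_a$ on $b\subseteq a$, and let
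\[
m_{a\to b}=\ln\big(q_a|_b\,/\,q_b\big).
\]
The belief is \emph{consistent}, written $q\in\Gamma_0$, when all the $m_{a\to b}$ vanish. By normalization, it is enough that they be constant.

\section{Bethe-Kikuchi Diffusions}\label{sec:diff}

\subsection{Stationary beliefs}

The Bethe-Kikuchi coefficients are the unique integers $c_a$ such that $\sum_{a\supseteq b}c_a=1$ for all $b\in K$. Any vector-valued function $F$ on $K$ may be written $F(b)=\sum_{s\subseteq b}f(s)$, and therefore satisfies
\begin{equation}\label{eq:unit}
\sum_{a\in K}c_a\,F(a\cap b)=F(b).
\end{equation}
For $V\in C_0$ and $s\subseteq a$, let $F_{a\to s}(V)=-\ln\sum_{x_{a\smallsetminus s}}\e^{-V_a}\in\R^{E_s}$. The \emph{Bethe-Kikuchi diffusion} \cite[section V.A]{P23} is
\begin{equation}\label{eq:BK}
\frac{dV}{dt}=X(V):=T(V)-V,\qquad T(V)_b=\sum_{a\in K}c_a\,F_{a\to a\cap b}(V).
\end{equation}
At inverse temperature $\beta>0$, one replaces $T$ by $T^\beta(V)=\beta^{-1}T(\beta V)$ and reads beliefs from $\beta V$. By \eqref{eq:unit}, the map $T$ preserves the \emph{total energy} $\sum_ac_aV_a$, which equals $\sum_ah_a$ when $V=\zeta h$.

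We use two results of \cite{P23}. By the Gauss theorem \cite[section IV.A]{P23}, every vector field preserving the total energy derives from a flux, so that we may work with vector fields only. The second result is the variational half of the correspondence \cite[section VI.A]{P23}: a belief $p\in\Gamma_0$ is critical on $\Gamma_0$ for
\[
\check{\mathcal F}^\beta(p)=\sum_{a\in K}c_a\,\E_{p_a}\big[(\zeta h)_a+\beta^{-1}\ln p_a\big]
\]
if and only if it is the belief of $\beta V$ for some $V$ of total energy $\sum_ah_a$.

\begin{Definition}
A belief $q\in\Delta_0$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
\ln q_b\equiv\sum_{a\in K}c_a\ln q_a|_{a\cap b}\qquad\text{for all }b\in K.
\end{equation}
It is \emph{spurious} if it is stationary and not consistent. We call $K$ \emph{faithful} if it has no spurious belief.
\end{Definition}

Consistent beliefs are stationary by \eqref{eq:unit}. Faithfulness could depend on the alphabets, but every hypergraph that we prove faithful or unfaithful is so for all alphabets.

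\begin{Proposition}\label{prop:corr}
The following are equivalent:
\begin{itemize}
\item[(i)] $K$ is faithful;
\item[(ii)] $X(V)=0$ if and only if the unnormalized densities $\e^{-V_a}$ are consistent;
\item[(iii)] for all $h$ and $\beta$, the critical points of $\check{\mathcal F}^\beta$ on $\Gamma_0$ are exactly the beliefs of the fixed points of $T^\beta$ with total energy $\sum_ah_a$.
\end{itemize}
\end{Proposition}

\begin{proof}
By scaling we may take $\beta=1$. For $\kappa\in R_0$ we have $T(V+\kappa)_b=T(V)_b+\sum_ac_a\kappa_a$. If $q$ is consistent, it follows that $-\ln q+\kappa$ is fixed by $T$ exactly when all the $\kappa_a$ are equal, which is consistency of the unnormalized densities.

Fixed points have stationary beliefs. Conversely, if $V$ has a stationary belief, then $T(V)=V+\kappa$ with $\kappa\in R_0$, and $\sum_ac_a\kappa_a=0$ by energy conservation. Hence $T(V)$ is a fixed point with the same belief and the same total energy as $V$. This gives (i)$\Leftrightarrow$(ii), and also (i)$\Leftrightarrow$(iii) by the description of critical points recalled above.
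\end{proof}

Property (ii) is the conjecture of \cite{P21,P23}. When it holds, the field $X$ evaluated on the normalized hamiltonians $-\ln q$ vanishes exactly for $q\in\Gamma_0$. This is the \emph{projective faithfulness} assumed in all three correspondence theorems of \cite{P23}.

\subsection{Traces}

The \emph{trace} of $K$ on $A\subseteq\Omega$ is the hypergraph $\{a\cap A\mid a\in K\}$.

\begin{Lemma}\label{lem:trace}
(a) If $K\subseteq K'$ have the same maximal regions, restriction is a bijection between their stationary beliefs, and also between their consistent beliefs. Faithfulness thus only depends on maximal regions.

(b) If a trace of $K$ has a spurious belief on binary alphabets, then $K$ has a spurious belief on any alphabets.
\end{Lemma}

\begin{proof}
(a) Every subset $b$ of a region lies in a smallest region $\bar b\in K$, so that $\sum_{a\in K,\,a\supseteq b}c_a=1$. The coefficients of $K'$ are therefore those of $K$ extended by zero, and \eqref{eq:stat} merely defines $q_b$ for $b\in K'\smallsetminus K$. If $q$ is consistent on $K$, the extension $q_b=q_{\bar b}|_b$ is consistent, hence it is the stationary one.

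(b) For the same reason, the coefficient of $s$ in the trace is $\sum_{a\cap A=s}c_a$. Let $q'$ be spurious on the trace. Choose maps $\sigma_k:E_k\to\{\pm1\}$, onto for $k\in A$ and constant otherwise, and let $1/w_k(x_k)$ be the size of the fiber of $\sigma_k$ through $x_k$. Put
\[
q_a(x_a)=q'_{a\cap A}\big(\sigma(x_{a\cap A})\big)\prod_{k\in a}w_k(x_k).
\]
This lift is injective and commutes with marginals. So $q$ is inconsistent, and it is stationary by \eqref{eq:unit} applied to $F(b)=\sum_{k\in b}\ln w_k$.
\end{proof}

\section{Hypergraphs of Rank Two}\label{sec:two}

\subsection{Petrie walks}

The \emph{rank} of a non-empty region $a$ is the largest $n$ for which $K$ contains a chain $\varnothing\subset a_0\subset\dots\subset a_n=a$. In this section all regions have rank at most two. Those of rank $0$, $1$ and $2$ are called \emph{vertices}, \emph{edges} and \emph{cells}, whatever their number of sites. A vertex is disjoint from any region that does not contain it, and two distinct edges meet in a vertex or not at all. If $d_e$ is the number of cells containing the edge $e$, then $c_e=1-d_e$, while $c_t=1$ for every cell $t$.

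We call $K$ a \emph{polygonal complex} if its vertices are all the singletons, its edges are pairs covering $\Omega$, and the edges inside each cell form a cycle through all the sites of that cell.

\begin{Definition}
A \emph{flag} $iet$ is a chain $i\subset e\subset t$ of non-empty regions. The \emph{Petrie digraph} has an arrow between flags $je't'\to iet$ whenever
\[
i\subset e'\subset t,\qquad j\ne i,\quad e'\ne e,\quad t'\ne t.
\]
Its walks are called \emph{Petrie walks}. The \emph{Petrie radius} $\varrho(K)$ is the spectral radius of the matrix $(Ay)_\alpha=\sum_{\alpha'\to\alpha}y_{\alpha'}$, and is zero if there is no flag.
\end{Definition}

If two different closed walks of the same length start from one flag, then $\varrho(K)>1$. In a polygonal complex the flag $iet$ has exactly $d_e-1$ successors, so that $\varrho(K)\le1$ on any surface, with or without boundary.

Given a belief $q$ and functions $f_{iet}\in\R^{E_i}$ indexed by flags, define
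\begin{equation}\label{eq:Pg}
P_{iet}=\ln\E_{q_e}\Big[\exp\sum_{j\ne i}f_{jet}\ \Big|\ x_i\Big],
\qquad g_{iet}=-\sum_{t'\ne t}P_{iet'}.
\end{equation}
Here and below, a sum over one index of a flag runs over the values that make it a flag. The next proposition, proved in appendix \ref{apx:petrie}, reduces stationarity to a transport equation on the Petrie digraph.

\begin{Proposition}[Petrie equations]\label{prop:petrie}
A belief $q$ is stationary if and only if there exist functions $f_{iet}$ such that, for all flags and all pairs of nested regions,
\begin{align}
f_{iet}&\equiv\sum_{e'\ne e}g_{ie't},\label{eq:P1}\\
m_{e\to i}&\equiv-\sum_tP_{iet},\label{eq:P2}\\
m_{t\to e}&\equiv\sum_if_{iet},\qquad m_{t\to i}\equiv\sum_eg_{iet}.\label{eq:P3}
\end{align}
\end{Proposition}

\subsection{Faithfulness criterion}

We measure correlations inside edges by
\[
\tau(q)=\max\ \tanh\Big(\frac14\ln\frac{q_e(x,y)\,q_e(x',y')}{q_e(x,y')\,q_e(x',y)}\Big)<1,
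\]
where the maximum runs over edges $e$, vertices $i\subset e$, and $x,x'\in E_i$, $y,y'\in E_{e\smallsetminus i}$. We let $\tau(q)=0$ if there is no edge. An edge of two Ising spins with coupling $J$ contributes $\tanh|J|$.

\begin{Theorem}\label{thm:spectral}
Let $K$ have rank at most two. Every stationary belief $q$ such that $\tau(q)\,\varrho(K)<1$ is consistent. In particular, $K$ is faithful whenever $\varrho(K)\le1$.
\end{Theorem}

\begin{proof}
Write $\osc=\max-\min$. Birkhoff's theorem \cite{Birkhoff} implies that a positive Markov kernel $M$ with largest logarithmic cross-ratio $D$ satisfies $\osc\ln(M\e^F)\le\tanh(D/4)\osc F$ for all $F$. Hence $\osc P_{iet}\le\tau(q)\sum_{j\ne i}\osc f_{jet}$. By \eqref{eq:P1}, the non-negative vector $y=(\osc f_{iet})$ satisfies $y\le\tau(q)Ay$ entrywise. Iterating this inequality gives $y=0$. All the $f_{iet}$ and $P_{iet}$ are then constant, and $q$ is consistent by \eqref{eq:P2} and \eqref{eq:P3}.
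\end{proof}

The correspondence of proposition \ref{prop:corr} therefore holds on every polygonal surface, at all temperatures and for all interactions.

Let us call $K$ \emph{even} if all its closed Petrie walks have even length, or if it is a polygonal complex whose cells all have an even number of sides. Every square complex is even. In this class theorem \ref{thm:spectral} is sharp.

\begin{Theorem}\label{thm:bif}
An even hypergraph of rank two is faithful if and only if $\varrho(K)\le1$. When $\varrho(K)>1$, spurious beliefs accumulate at a consistent belief $p$. If moreover every edge contains exactly two vertices, then $p$ can be chosen so that $\tau(p)\,\varrho(K)=1$.
\end{Theorem}

The proof is in appendix \ref{apx:spurious}. For the plaquettes of the periodic lattice $(\Z/n)^3$ with $n\ge4$, one has $\varrho(K)=3$, and spurious beliefs appear exactly at $\tau=1/3$.

As spurious beliefs $q$ tend to $p$, the fixed points $T(-\ln q)$ tend to $-\ln p$. Thus even the local faithfulness stated in \cite[appendix C]{P23} fails. The argument given there replaces the conditioning of a function of $x_a$ on $x_{a\cap b}$ by a conditioning on $x_b$. This is valid for independent variables, but not in general.

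\subsection{Spurious attractors}

Spurious equilibria would matter little if they were always unstable. The next theorem, also proved in appendix \ref{apx:spurious}, shows that they can attract the diffusion. It needs no parity assumption.

\begin{Theorem}\label{thm:attr}
Let $K$ be a polygonal complex with $d_e\ge3$ for all edges, and let $x_i\in\{0,1\}$. Define $h^*\in C_0$, vanishing on cells and on $\varnothing$, by
\[
h^*_i=-\frac76\,x_i,\qquad
h^*_e=\frac{x_ix_j}{d_e}+\Big(1-\frac1{d_e}\Big)(x_i+x_j)\quad\text{for }e=\{i,j\}.
\]
There are a neighbourhood $U$ of $h^*$ and a number $\beta_0$ with the following property. For $h\in U$ and $\beta\ge\beta_0$, the beliefs of the Bethe-Kikuchi diffusion started at $\zeta h$ converge exponentially fast to a spurious belief $q$. So do those of its Euler schemes of any step $0<\lambda\le1$. Moreover, for every cell $t$ and vertex $i\subset t$,
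\[
q_t(x_i=1)=O(\e^{-\beta/12})\qquad\text{and}\qquad q_i(x_i=1)=1-O(\e^{-\beta/12}).
\]
\end{Theorem}

The total hamiltonian $\sum_ah^*_a$ has positive fields and couplings, so the true Gibbs state concentrates on $x=0$. The vertex beliefs are thus as wrong as they can be. On the ten triangles spanned by five sites, this hamiltonian is $\frac32\sum_ix_i+\frac13\sum_{i<j}x_ix_j$.

\begin{Corollary}
(a) A polygonal complex whose edges all lie in $d$ cells is faithful if and only if $d\le2$.

(b) The smallest number of sites of an unfaithful hypergraph, of any rank, is five.
\end{Corollary}

\begin{proof}
Part (a) follows from theorems \ref{thm:spectral} and \ref{thm:attr} and lemma \ref{lem:trace}, and gives the example on five sites. Assume $|\Omega|\le4$. If $\Omega\in K$, then \eqref{eq:stat} reads $q_b=q_\Omega|_b$. Otherwise the subsets of regions form a subcomplex of the boundary of a tetrahedron. Every flag then has at most one successor, so theorem \ref{thm:spectral} and lemma \ref{lem:trace}(a) apply.
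\end{proof}

\section{Lattice Approximations}\label{sec:lattice}

Cluster approximations on lattices often have rank larger than two. Recall that a hypergraph is \emph{acyclic} if its maximal regions can be listed as $I_1,\dots,I_N$ so that, for each $n\ge2$, the set $I_n\cap(I_1\cup\dots\cup I_{n-1})$ lies in an earlier region of the list.

\begin{Theorem}\label{thm:prod}
Let $L$ be an acyclic hypergraph and $G$ any finite simple graph. The hypergraph of products $I\times Y$, where $I\in L$ and $Y$ is a vertex or an edge of $G$, is faithful.
\end{Theorem}

Graphs and acyclic hypergraphs are the special cases where one factor is a point.

Now fix integers $w_1\ge\dots\ge w_d\ge1$, and put $w_n=1$ for $n>d$. Given a box $\Omega\subset\Z^d$ large enough to contain a block $w_1\times\dots\times w_d$, the \emph{window hypergraph} is generated under intersection by all the translates of this block inside $\Omega$.

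\begin{Theorem}\label{thm:windows}
If $w_2\le2$ and $w_3=1$, the window hypergraph is faithful on every box. In all other cases, it is unfaithful on every box whose sides are large enough.
\end{Theorem}

Thus Kikuchi's square approximation is faithful, while the cube approximation and the $3\times3$ approximation are not. Both theorems are proved in appendix \ref{apx:lattice}. For the negative part, we find traces of rank two to which theorem \ref{thm:bif} applies.

\section{Projected Diffusions}\label{sec:proj}

Let $K$ be arbitrary again. With $\ell_{a\to s}=\sum_{d\subseteq s}\mu_{s\to d}F_{a\to d}(V)$, the field \eqref{eq:BK} takes the form
\begin{equation}\label{eq:B}
X(V)_b=\sum_{s\subseteq b}B_{b,s},\qquad
B_{b,s}=\sum_{a\supseteq s}c_a\,\ell_{a\to s}-\ell_{b\to s}\ \in\R^{E_s}.
\end{equation}
Each $B_{b,s}$ measures a disagreement about the interaction on $s$. Spurious equilibria exist because these terms can cancel each other. We prevent this by projecting them onto independent subspaces.

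Let $q$ be the belief of $V$. For each site $k$, let $\omega_k$ be the law of $x_k$ under the belief of the smallest region containing $k$. Denote by $\E_d$ the integration of all variables outside $d$ against $\omega=\bigotimes_k\omega_k$, and put $Z_s=\sum_{d\subseteq s}\mu_{s\to d}\E_d$. M\"obius inversion of $\E_d\E_b=\E_{d\cap b}$, first in $d$ and then in $b$, yields the interaction decomposition:
\begin{equation}\label{eq:Z}
\E_b=\sum_{s\subseteq b}Z_s,\qquad
Z_s\E_b=\mathbf 1_{s\subseteq b}\,Z_s,\qquad
Z_sZ_{s'}=\mathbf 1_{s=s'}\,Z_s.
\end{equation}

\begin{Definition}
The \emph{projected diffusion} is the analytic vector field $X^Z(V)_b=\sum_{s\subseteq b}Z_sB_{b,s}$. At inverse temperature $\beta$ it is $\beta^{-1}X^Z(\beta V)$.
\end{Definition}

\begin{Theorem}\label{thm:proj}
On every hypergraph, $X^Z$ preserves the total energy and has the following properties.
\begin{itemize}
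\item[(a)] It is faithful: $X^Z(V)\equiv0$ if and only if the belief of $V$ is consistent, and $X^Z(V)=0$ if and only if the densities $\e^{-V_a}$ are consistent.
\item[(b)] For all $h$ and $\beta$, the critical points of $\check{\mathcal F}^\beta$ on $\Gamma_0$ are exactly the beliefs of its equilibria with total energy $\sum_ah_a$.
\item[(c)] In rank at most one, and in particular on graphs, $X^Z\equiv X$.
\item[(d)] If the belief of $V$ consists of the marginals of a product measure, then $X^Z$ and $X$ have the same differential at $V$. This differential is $-\mathrm{id}$ on the subspace of zero total energy.
\end{itemize}
\end{Theorem}

\begin{proof}
Energy is preserved because $\sum_{b\supseteq s}c_bB_{b,s}=0$ for every $s$.

(a) If $q$ is consistent, then $B_{b,s}=0$ for $s\ne\varnothing$, so that $X^Z(V)=X(V)\equiv0$. As in proposition \ref{prop:corr}, this vanishes exactly when the unnormalized densities are consistent.

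Conversely, assume $X^Z(V)\equiv0$. Applying $Z_s$ to the component $b\supseteq s$ gives $Z_sB_{b,s}=0$ for $s\ne\varnothing$. Hence $Z_s\ell_{b\to s}=Z_sF_{b\to s}(V)$ does not depend on $b$, that is, $Z_sm_{b\to s}=0$. By \eqref{eq:Z}, $m_{b\to s}$ is a sum of functions of the $x_d$ with $d\subset s$ in $K$. We show by induction on $s$ that $q_b|_s=q_s$ for all $b\supseteq s$, the case $s=\varnothing$ being trivial. By the induction hypothesis, $q_b|_s$ and $q_s$ have the same marginal on every $d\subset s$. Therefore
\[
\sum_{x_s}\big(q_b|_s-q_s\big)\ln\frac{q_b|_s}{q_s}=0.
\]
All the terms are non-negative, and vanish only where $q_b|_s=q_s$.

(b) By (a), the zeros of $X^Z$ are the zeros of $X$ that have a consistent belief. The proof of proposition \ref{prop:corr} identifies their beliefs with the critical points.

(c) If $s$ is maximal, then $B_{s,s}=0$. Every other non-empty region is a vertex, and there $Z_s$ only subtracts a constant.

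(d) The product measure is $\omega$. The derivative of $F_{a\to d}$ in a direction $W$ is the conditional expectation $\E_dW_a$, so that of $\ell_{a\to s}$ is $Z_sW_a$. The derivative of $B_{b,s}$ is thus fixed by $Z_s$. The variation of $Z_s$ itself contributes nothing, because $B_{b,s}$ is a constant function at $V$. By \eqref{eq:Z}, both differentials therefore map $W$ to the field with components $\E_b\big[\sum_ac_aW_a\big]-W_b$.
\end{proof}

By (a), the normalized field $X^Z(-\ln q)$ is projectively faithful, as the three correspondence theorems of \cite{P23} require.

Property (d) is what allows large time steps. On $C_0/R_0$, the Euler map $\mathrm{id}+X^Z$ of step one fixes such a $V$, and its differential vanishes along the level set of total energy. Given $0<\varepsilon\le1/2$, there is thus an $r>0$ such that, for any initial condition close enough to $V$, this map is $\varepsilon$-Lipschitz on the ball of radius $r$ around the initial condition in its level set, and moves the centre by at most $r/2$. At weak coupling, the undamped scheme therefore converges to a critical point with ratio $\varepsilon$, on any hypergraph.

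The same computation shows what remains true of local faithfulness for the original flux.

\begin{Corollary}\label{cor:generic}
On every hypergraph, the consistent beliefs that are limits of spurious beliefs lie in a proper algebraic subset of $\Gamma_0$, which contains no product belief.
\end{Corollary}

\begin{proof}
Identify $\Delta_0$ with $C_0/R_0$. Then $X$ takes its values in $\G=\{W\mid\sum_ac_aW_a\equiv0\}$ and vanishes on $\Gamma_0$. By \eqref{eq:Z}, both $\dim\Gamma_0$ and the codimension of $\G$ equal $\sum_{s\ne\varnothing}\operatorname{rank}Z_s$. The differential of $X$ at $p\in\Gamma_0$ is built from conditional expectations, so the determinant of its restriction to $\G$ is a rational function of $p$ without poles in $\Gamma_0$. It equals $\pm1$ at product beliefs by theorem \ref{thm:proj}(d). Where it does not vanish, $X$ is a submersion to $\G$. Its zero set is then locally a manifold of dimension $\dim\Gamma_0$ containing $\Gamma_0$, and so coincides with $\Gamma_0$ near $p$.
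\end{proof}

\section{Conclusion}

M\"obius inversion of messages speeds up belief diffusions, but it can create equilibria unrelated to the variational principles. It creates none on surfaces, nor on products of a graph with an acyclic hypergraph. It does create some for plaquettes and cubes of the three-dimensional lattice, and for $3\times3$ windows in the plane. The projected diffusion has no such equilibria and keeps the same linearization at independent beliefs.

Two questions remain open. We do not know whether the parity assumption can be removed from the equivalence in theorem \ref{thm:bif}. We also have no general criterion in rank larger than two, beyond products, windows and the obstructions carried by traces.

\begin{thebibliography}{99}\small
\bibitem{Bethe} H. A. Bethe, \emph{Statistical theory of superlattices}, Proc. Roy. Soc. London A 150 (1935).
\bibitem{Kikuchi} R. Kikuchi, \emph{A theory of cooperative phenomena}, Phys. Rev. 81 (1951).
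\bibitem{P23} O. Peltre, \emph{Local max-entropy and free energy principles, belief diffusions and their singularities}, arXiv:2310.02946 (2023).
\bibitem{P21} O. Peltre, \emph{Belief propagation as diffusion}, arXiv:2107.12230 (2021).
\bibitem{YFW} J. S. Yedidia, W. T. Freeman and Y. Weiss, \emph{Constructing free-energy approximations and generalized belief propagation algorithms}, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{P19} O. Peltre, \emph{A homological approach to belief propagation and Bethe approximations}, arXiv:1903.06088 (2019).
\bibitem{P20} O. Peltre, \emph{Message-passing algorithms and homology}, PhD thesis, arXiv:2009.11631 (2020).
\bibitem{W26} Y. Watanabe, \emph{Binary belief propagation fixed points: finiteness, rigidity, and topological complexity}, arXiv:2611.11713 (2026).
\bibitem{Coxeter} H. S. M. Coxeter, \emph{Regular Polytopes}, third edition, Dover (1973).
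\bibitem{DD} M. Deza and M. Dutour, \emph{Zigzag structure of complexes}, arXiv:math/0405279 (2004).
\bibitem{KL} M.-H. Kang and W.-C. W. Li, \emph{Zeta functions of complexes arising from PGL(3)}, arXiv:0804.2305 (2008).
\bibitem{Birkhoff} G. Birkhoff, \emph{Extensions of Jentzsch's theorem}, Trans. Amer. Math. Soc. 85 (1957).
\bibitem{MK} J. M. Mooij and H. J. Kappen, \emph{Sufficient conditions for convergence of the sum-product algorithm}, IEEE Trans. Inform. Theory 53 (2007).
\bibitem{WF} Y. Watanabe and K. Fukumizu, \emph{Loopy belief propagation, Bethe free energy and graph zeta function}, arXiv:1103.0605 (2011).
\bibitem{Kras} M. A. Krasnosel'skii, \emph{Topological Methods in the Theory of Nonlinear Integral Equations}, Pergamon (1964).
\bibitem{GM} G. F. V. Glonek and P. McCullagh, \emph{Multivariate logistic models}, J. Roy. Statist. Soc. B 57 (1995).
\bibitem{BR} W. P. Bergsma and T. Rudas, \emph{Marginal models for categorical data}, Ann. Statist. 30 (2002).
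\end{thebibliography}

\appendix

\section{Petrie Equations}\label{apx:petrie}

We use two elementary facts. First, a sum of functions of distinct vertices is constant only if each term is, because vertices are disjoint. Second, if $r$ is the probability on $E_e$ proportional to $q_e\exp\sum_if_{iet}$, then
\begin{equation}\label{eq:marg}
\ln\big(r|_i\,/\,q_i\big)\equiv m_{e\to i}+f_{iet}+P_{iet}.
\end{equation}

\begin{proof}[Proof of proposition \ref{prop:petrie}]
By \eqref{eq:unit} applied to $F(s)=\ln q_s$, stationarity reads $\sum_ac_am_{a\to a\cap b}\equiv0$ for all $b$. Put $u_{a\to s}=\sum_{d\subseteq s}\mu_{s\to d}\,m_{a\to d}$. The previous sum equals $\sum_{s\subseteq b}\sum_{a\supseteq s}c_au_{a\to s}$, so $q$ is stationary if and only if $\sum_{a\supseteq s}c_au_{a\to s}\equiv0$ for every $s$. Since $m_{a\to\varnothing}=m_{a\to a}=0$, we have
\[
u_{a\to i}=m_{a\to i},\qquad
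u_{a\to e}=m_{a\to e}-\sum_{i\subset e}m_{a\to i},\qquad
\sum_{s\subseteq a}u_{a\to s}=0.
\]
The conditions at a cell, an edge and a vertex are therefore
\begin{align}
\sum_{e\subset t}u_{t\to e}+\sum_{i\subset t}m_{t\to i}&\equiv0,\label{eq:cell}\\
\sum_{t\supset e}u_{t\to e}+(d_e-1)\sum_{i\subset e}m_{e\to i}&\equiv0,\label{eq:edge}\\
\sum_{t\supset i}m_{t\to i}-\sum_{e\supset i}(d_e-1)\,m_{e\to i}&\equiv0.\label{eq:vertex}
\end{align}

Assume they hold. Fix $e\subset t$ and freeze the variables outside $e$ in \eqref{eq:cell}. Every term other than $u_{t\to e}$ becomes a constant or a function of one vertex of $e$. Hence there are $\gamma_{iet}\in\R^{E_i}$ satisfying the first of the relations
\begin{equation}\label{eq:gamma}
u_{t\to e}\equiv-\sum_i\gamma_{iet},\qquad
m_{t\to i}\equiv\sum_e\gamma_{iet},\qquad
\sum_t\gamma_{iet}\equiv(d_e-1)\,m_{e\to i}.
\end{equation}
The other two follow by substituting the first into \eqref{eq:cell} and \eqref{eq:edge}, and separating vertices.

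Let $f_{iet}=\sum_{e'\ne e}\gamma_{ie't}$. The first two relations give $m_{t\to e}\equiv\sum_if_{iet}$ and $m_{t\to i}\equiv f_{iet}+\gamma_{iet}$. Applying \eqref{eq:marg} to $r=q_t|_e$, we get
\[
\gamma_{iet}\equiv m_{e\to i}+P_{iet}.
\]
Summing over the $d_e$ cells that contain $e$ and comparing with the third relation yields \eqref{eq:P2}. It follows that $\gamma_{iet}\equiv g_{iet}$, which gives \eqref{eq:P1} and \eqref{eq:P3}.

Conversely, \eqref{eq:P1} and \eqref{eq:P3} imply the first two relations of \eqref{eq:gamma} for $\gamma=g$, and \eqref{eq:P2} implies the third. Equations \eqref{eq:cell}, \eqref{eq:edge} and \eqref{eq:vertex} follow from \eqref{eq:gamma} by summation.
\end{proof}

\section{Spurious Equilibria}\label{apx:spurious}

\begin{proof}[Proof of theorem \ref{thm:bif}]
By theorem \ref{thm:spectral} we may assume $\varrho=\varrho(K)>1$. We may also take all alphabets equal to $\{\pm1\}$, since the lift of lemma \ref{lem:trace}(b) is continuous and preserves $\tau$. Choose one spin $\sigma_i$ in each vertex $i$.

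\emph{A curve of consistent beliefs.} For $0<\theta<1$, let the $\sigma_i$ be independent with mean $\sqrt\theta\,\xi$ given a uniform hidden sign $\xi$, and let all other spins be uniform and independent. Denote by $p^\theta\in\Gamma_0$ the marginals of this law. If all closed Petrie walks are even, put $\theta_0=1/\varrho$. Otherwise $K$ is polygonal with even cells. We then put $\theta_0=-1/\varrho$, and define $p^\theta$ for $-1<\theta<0$ from $p^{-\theta}$ by reversing every other spin in each cell and in each edge. This belief is again consistent. In both cases $p^\theta$ is smooth in $\theta$ near $\theta_0$, is uniform on vertices, and satisfies
\begin{equation}\label{eq:theta}
\E_{p^\theta_e}[\sigma_j\mid x_i]=\theta\,\sigma_i\qquad\text{for distinct vertices }i,j\subset e.
\end{equation}
When every edge has two vertices, $\tau(p^\theta)=|\theta|$. It remains to construct spurious beliefs converging to $p^{\theta_0}$.

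\emph{Vertices and edges.} For real vectors $y=(y_{iet})$ and $z=(z_{ie})$, let
\[
q_i=p_i^\theta,\qquad q_e\propto p_e^\theta\exp\sum_{i\subset e}z_{ie}\sigma_i,\qquad f_{iet}=y_{iet}\,\sigma_i.
\]
Then $m_{e\to i}$ and $P_{iet}$ are functions of $\sigma_i$ alone. Taking coefficients of $\sigma_i$ turns \eqref{eq:P1} and \eqref{eq:P2} into scalar equations, one for each $y_{iet}$ and one for each $z_{ie}$.

For $y=0$, all the $P_{iet}$ vanish whatever $z$. At $y=z=0$, equation \eqref{eq:P2} thus holds, and its Jacobian in $z$ is block diagonal. The block of $e$ is the covariance matrix of $(\sigma_i)_{i\subset e}$ under $p_e^\theta$, which is invertible. The implicit function theorem solves \eqref{eq:P2} by $z=z(y,\theta)$, with $z(0,\theta)=0$. Equation \eqref{eq:P1} becomes $\Psi(y,\theta)=0$, where $\Psi_{iet}$ is the coefficient of $\sigma_i$ in $f_{iet}+\sum_{e'\ne e}\sum_{t'\ne t}P_{ie't'}$. By \eqref{eq:theta},
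\[
\Psi(0,\theta)=0,\qquad \partial_y\Psi(0,\theta)=1+\theta A.
\]

\emph{Bifurcation.} Among the strongly connected components of the Petrie digraph with spectral radius $\varrho$, choose one, $C$, from which no other can be reached. Let $D$ be the set of flags reachable from $C$. If $y$ is supported on $D$, so is $\Psi(y,\theta)$. Indeed a flag outside $D$ has no predecessor in $D$, so the terms $P$ of its equation vanish.

The restriction $A_D$ of $A$ to $\R^D$ is block triangular, and its diagonal blocks other than $C$ have spectral radius less than $\varrho$. By the Perron-Frobenius theorem, $\varrho$ is an algebraically simple eigenvalue of $A_D$, and so is $-\varrho$ when the period of $C$ is even. In both of our cases, $\det(1+\theta A_D)$ therefore changes sign at $\theta_0$. It follows that $(0,\theta_0)$ is a limit of zeros of $\Psi$ with $0\ne y\in\R^D$. Otherwise the Brouwer degree of $\Psi(\cdot,\theta)$ on a small ball of $\R^D$ would be constant near $\theta_0$, and equal to the sign of this determinant on both sides.

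\emph{Cells.} Take such a zero and fix a cell $t$. Define probabilities $r_e\propto q_e\exp\sum_if_{iet}$ and $r_i\propto q_i\exp\sum_eg_{iet}$ on its edges and vertices. By \eqref{eq:marg}, \eqref{eq:P2} and \eqref{eq:P1},
\[
\ln(r_e|_i/q_i)\equiv g_{iet}+f_{iet}\equiv\sum_{e'}g_{ie't},
\]
so that $r_e|_i=r_i$. Denote densities with respect to uniform measures by a hat, let $n_i$ be the number of edges of $t$ containing $i$, and put
\[
\hat q_t=\hat p_t^{\,\theta}+\sum_{e\subset t}(\hat r_e-\hat p_e^{\,\theta})+\sum_{i\subset t}(1-n_i)(\hat r_i-\hat p_i^{\,\theta}).
\]
Distinct edges meet in at most a vertex, so $q_t$ has marginals $r_e$ and $r_i$. It is positive when $(y,\theta)$ is close to $(0,\theta_0)$. Thus \eqref{eq:P3} holds, and $q$ is stationary by proposition \ref{prop:petrie}. It is spurious because $m_{t\to e}\equiv\sum_iy_{iet}\sigma_i$ is non-constant for some $e\subset t$. Finally $q\to p^{\theta_0}$ as $(y,\theta)\to(0,\theta_0)$.
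\end{proof}

\begin{proof}[Proof of theorem \ref{thm:attr}]
We work in $C_0/R_0$ and let $\G=\{W\mid\sum_ac_aW_a\equiv0\}$. Put $V^*=\zeta h^*$. Let $o_a=0$ if $a$ is a cell, and $o_a=1$ otherwise.

\emph{Low temperature limit.} Switch one variable from $0$ to $1$, the others being arbitrary. This changes $V^*_i$ by $-7/6$, changes $V^*_e$ by at most $-7/6+1=-1/6$, and changes $V^*_t$ by at least $-7/6+4/3=1/6$. So $V^*$ lies in the open set $O$ of those $V$ such that, in every region $a$, moving one variable away from $o_a$ always raises $V_a$ by more than $1/12$.

For $V\in O$, the conditional law of $x_{a\smallsetminus b}$ given $x_{a\cap b}$ under $\e^{-\beta V_a}$ gives mass $1-O(\e^{-\beta/12})$ to the constant configuration $o_a$. Hence $T^\beta$ converges uniformly on $O$, together with its differential, to the linear map
\[
T^\infty(V)_b=\sum_{a\in K}c_a\,V_a\big(x_{a\cap b},\ x_{a\smallsetminus b}=o_a\big).
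\]
This map preserves the total energy by \eqref{eq:unit}, and so stabilizes $\G$.

\emph{$T^\infty$ fixes $V^*$.} Consider the contribution of each $h^*_s$ to $T^\infty(V^*)_b$. It is $h^*_s$ if $s\subseteq b$, and a constant if $s\cap b=\varnothing$. For an edge $e=\{i,j\}$ with $i\in b$ and $j\notin b$, it is, up to a constant,
\[
x_i\sum_{a\supseteq e}c_a\Big(1-\frac1{d_e}+\frac{o_a}{d_e}\Big)
=x_i\Big(1-\frac1{d_e}+\frac{1-d_e}{d_e}\Big)=0.
\]

\emph{$T^\infty$ is nilpotent on $\G$.} Expand each $W_a$ as a multilinear polynomial $\sum_{S\subseteq a}W_a^S\prod_{k\in S}x_k$. Then $W\in\G$ means that $\sum_{a\supseteq S}c_aW_a^S=0$ for all $S\ne\varnothing$. Assume that all the $W_a$ have degree at most $n\ge1$. Then so does $T^\infty(W)_b$, and its coefficient on a set $S\subseteq b$ of size $n$ is $\sum_{a\supseteq S}c_aW_a^S=0$. Thus $T^\infty$ lowers the maximal degree on $\G$.

\emph{Contraction.} By nilpotency, there is a norm on $C_0/R_0$ for which the restriction of $T^\infty$ to $\G$ has norm at most $1/4$. Choose $r>0$ such that $O$ contains the closed ball of radius $2r$ around $V^*$. Let $\mathcal B$ be the closed ball of radius $r$ around $\zeta h$ in the affine space $\zeta h+\G$, a space which $T^\beta$ preserves. For $h$ in a small neighbourhood of $h^*$ and all large $\beta$, we have $\mathcal B\subset O$, the map $T^\beta$ is $\frac12$-Lipschitz on $\mathcal B$, and it moves $\zeta h$ by at most $r/2$. So it contracts $\mathcal B$ into itself and has a unique fixed point there.

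The Euler map $(1-\lambda)\,\mathrm{id}+\lambda T^\beta$ contracts $\mathcal B$ towards the same point with ratio $1-\lambda/2$. Letting $\lambda\to0$ shows that the flow does so with ratio $\e^{-t/2}$ in time $t$. The fixed point lies in $O$, so its beliefs give mass $1-O(\e^{-\beta/12})$ to the configurations $o_a$. They are inconsistent for large $\beta$.
\end{proof}

\section{Lattice Proofs}\label{apx:lattice}

\begin{proof}[Proof of theorem \ref{thm:prod}]
By lemma \ref{lem:trace}(a), we may close $L$ and the product hypergraph $K$ under taking subsets. We argue by induction on the number $N$ of regions $I_1,\dots,I_N$, starting from the trivial case $L=\{\varnothing\}$, for which $N=0$. Let $L'$ and $K'$ be obtained from $I_1,\dots,I_{N-1}$. Put $I=I_N$ and $S=I\cap(I_1\cup\dots\cup I_{N-1})\in L'$, and abbreviate $I\times Y$ as $IY$.

The following coefficients are checked directly against the defining relations $\sum_{a\supseteq b}c_a=1$. Those of $L$ are obtained from those of $L'$ by adding $1$ at $I$ and $-1$ at $S$. Those of $G$ are $c_R=1$ on edges and $c_r=1-\deg r$ on vertices. Those of $K$ are $c_Jc_Y$ on non-empty products $JY$, and zero on other non-empty sets.

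Let $q$ be stationary on $K$. For a vertex or edge $Y$ of $G$ containing the vertex $r$, put
\[
n_Y=m_{IY\to SY},\qquad k_{Y,r}=\ln\frac{q_{IY}|_{Ir}}{q_{IY}|_{Sr}}.
\]
Thus $k_{Y,r}$ is the logarithm of a conditional law of $x_{(I\smallsetminus S)r}$ given $x_{Sr}$. Subtract equation \eqref{eq:stat} at $SY$ from the same equation at $IY$. Only the regions $IY'$ contribute to the difference, since $J\cap I=J\cap S$ for all $J\in L'$. Taking $Y=r$ and then $Y=R$, we obtain
\[
n_r\equiv\sum_{R\ni r}(k_{R,r}-k_{r,r}),\qquad
n_R\equiv\sum_{r\in R}\ \sum_{R'\ni r,\ R'\ne R}(k_{R',r}-k_{r,r}).
\]
It follows that
\[
\sum_{r\in R}(k_{R,r}-k_{r,r})\equiv\sum_{r\in R}n_r-n_R.
\]
The right-hand side only depends on $x_{SR}$, and the two terms on the left involve disjoint variables. So $k_{R,r}-k_{r,r}$ does not depend on $x_{(I\smallsetminus S)r}$. As conditional laws are normalized, $k_{R,r}=k_{r,r}$. All the $n_Y$ are then constant, that is, $q_{IY}|_{SY}=q_{SY}$.

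For $b\in K'$, the added terms at $IY$ and $SY$ now cancel in \eqref{eq:stat}. Hence $q$ is stationary on $K'$, and consistent there by induction. The laws $q_{IR}|_{Ir}$ and $q_{Ir}$ have the same marginal $q_{Sr}$ and the same conditional law given $x_{Sr}$, so they are equal. Therefore $q$ is consistent on the hypergraph formed by $K'$ and the regions $IY$. It has the same maximal regions as $K$, and lemma \ref{lem:trace}(a) concludes.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:windows}]
Assume $w_2\le2$ and $w_3=1$. The intervals of length $w_1$ in the first direction generate an acyclic hypergraph, and the windows in the remaining directions generate a graph. Theorem \ref{thm:prod} and lemma \ref{lem:trace}(a) give faithfulness.

Otherwise $w_3\ge2$ or $w_2\ge3$. A set of sites lies in a window if and only if its $n$-th coordinate has diameter less than $w_n$ for all $n$. In a direction of width $w\ge2$, keeping only coordinates spaced by $w-1$ yields windows of width $2$ as a trace. If $w\ge3$, gaps alternately equal to $1$ and $w-2$ yield windows of width $3$. Keeping a single coordinate removes a direction. By lemma \ref{lem:trace} and theorem \ref{thm:bif}, it is thus enough to treat the windows $2\times2\times2$ and $3\times3$. For each of them, we find a trace with the same maximal regions as an even hypergraph of rank two such that $\varrho>1$.

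In both cases the vertices are singletons, and the edges are the pairs contained in a cell. Closed Petrie walks then correspond to periodic sequences of sites $(j_n)$ such that $j_{n-1},j_n,j_{n+1}$ are distinct and lie in a cell $t_n$, with $t_n\ne t_{n+1}$. The $n$-th flag is $\{j_n\}\subset\{j_n,j_{n+1}\}\subset t_n$.

\emph{Windows $2\times2\times2$.} In the box $\{-1,0,1,2\}^2\times\{-1,0,1\}$, keep the sites with odd coordinate sum. Each unit cube leaves a cell of four sites. Two cells share at most two sites, and share two only if their cubes have a common face. We get a hypergraph of rank two. It is even, since each Petrie arrow changes the colour of the cube in the checkerboard colouring. Let $u_1,u_2,u_3$ be the unit vectors and $o=u_1+u_2$. The hexagons
\[
(u_1,\ u_2,\ u_3,\ -u_1,\ -u_2,\ -u_3),\qquad
(u_1,\ u_2,\ o+u_3,\ o+u_2,\ o+u_1,\ o-u_3)
\]
are closed Petrie walks, on the six neighbours of $0$ and of $o$ respectively. They start from the same flag, whose cell comes from the cube $\{0,1\}^2\times\{-1,0\}$. Hence $\varrho>1$.

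\emph{Windows $3\times3$.} Draw the lattice octagon with corners $(\pm3,0)$, $(\pm9,6)$, $(\pm9,12)$, $(\pm3,18)$. List its lattice points cyclically as $y_n$, $n\in\Z/48$, with $y_0=(0,0)$. The $\ell^\infty$ distance between points on equal or adjacent sides is their number of steps along the octagon, and non-adjacent sides are at distance at least $6$.

Replace $y_0$ by the two sites $y_0^\pm=(0,\pm2)$. They are at distance $4$ from each other, and the remaining sites within distance $2$ of either are $y_{\pm1}$ and $y_{\pm2}$. The maximal regions of the trace on these $49$ sites are therefore the triangles $\{y_{n-1},y_n,y_{n+1}\}$, where $y_0$ stands for either of $y_0^\pm$. Going once around the octagon, through $y_0^+$ or through $y_0^-$, gives two closed Petrie walks of length $48$ with a common flag. Hence $\varrho>1$.

It remains to check parity. Every edge of a closed Petrie walk lies in at least two triangles, so it is of the form $\{y_n,y_{n+1}\}$ or equal to $\{y_{-1},y_1\}$. A walk passing from $y_{-1}$ to $y_1$ must continue with $y_0^\pm$ and then $y_2$. It stops there, because $\{y_0^\pm,y_2\}$ lies in a single triangle. The opposite direction is symmetric. So the index in $\Z/48$ changes by $\pm1$ at each step of a closed walk, whose length is therefore even.
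\end{proof}

\end{document}
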